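# SHARP BOUNDS FOR THE EXCEPTIONAL SET OF THE SELECTION FORMULA WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the error bound can be removed from Li and Li's formula for the contingent derivative of an implicit multifunction. The feasible set is a fixed convex polyhedron, and the formula is required in all directions. Consider a parametric vector optimization problem with a $C^1$ objective whose scalarizations are strictly convex and attain their minima. If the formula holds outside a subset of zero length of the solution graph, then the error bound holds on a dense open subset of that graph. This threshold is sharp. In all dimensions we construct a $C^\infty$ problem of this class which has no Hölder error bound at any solution, although the formula holds outside countably many rectifiable curves and the exceptional parameters have Hausdorff dimension zero. Among the jointly convex $C^{1,1}$ problems of the class which satisfy the error bound with exponent $\gamma\in(0,1/2)$, but nowhere with exponent one, the least dimension of the set of exceptional parameters is exactly $2\gamma$.

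*2020 Mathematics Subject Classification.* 49K40, 90C29, 90C31, 28A78.

*Key words and phrases.* Selection, contingent derivative, error bound, Hausdorff measure, parametric vector optimization problem.

## 1. Introduction

A basic task of sensitivity analysis is to compute the derivative of a solution map from objects that are easier to differentiate. For implicit multifunctions, upper estimates of the contingent derivative were given by Levy [9]. For vector optimization, derivatives of the optimal value map were studied by Tanino [16] and many later authors. Li and Li [10] connected the two subjects by expressing the derivative of the solution map through that of a value map.

We consider their implicit multifunction in the form

$$S(u)=\{x\in X\mid 0\in f(x,u)+Q(x,u)\},\qquad u\in\mathbb R^m,\tag{1}$$

where $X\subset\mathbb R^n$ is a convex polyhedron, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ is of class $C^1$, and $Q$ is a multifunction. The selection introduced in [10] is $Y(u)=-f(S(u),u)$. For $\hat x\in S(\hat u)$ and $\hat y=f(\hat x,\hat u)$, the *selection formula* reads

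$$DS(\hat u,\hat x)(u)=\{x\in T(X,\hat x)\mid 0\in f'(\hat x,\hat u)(x,u)+DY(\hat u,-\hat y)(u)\},\quad\forall u\in\mathbb R^m.\tag{2}$$

Propositions 3.4 and 4.1 of [10] derive it from the case $\gamma=1$ of the error bound

$$d(x,S(u))\le L\,d(-f(x,u),Y(u))^{\gamma}\quad\text{for all }(u,x)\in\mathbb R^m\times X\text{ near }(\hat u,\hat x).\tag{3}$$

We call this case the *linear error bound*. The formula is stated in [10] for $u\in\operatorname{dom}DS(\hat u,\hat x)$, but the proof there covers every $u$.

Later work has kept assumptions of this kind. Luc, Soleimani-damaneh and Zamani [12] use an injectivity condition, and the tangent calculus of Benko and Mehlitz [3] uses calmness conditions. Bao and Cao [2] prove a second-order version of (2) under the linear error bound. Example 3.2 of [10] and Example 4.6 of [2] show that the formulas may fail at a given point when the hypothesis is deleted. They do not show whether the formula, assumed at most points, forces the error bound. The closest converse known to us is the theorem of W. Li [11] that Abadie's condition and metric regularity are equivalent for differentiable convex inequalities. It relies on a convex solution set, whereas the graph of $S$ is generally not convex.

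Let $\Sigma$ be the set of points of $\operatorname{gph}S$ at which (2) fails, and let $\pi(\Sigma)$ be its projection to the parameter space. We determine how small these sets can be when the linear error bound holds nowhere. For vector optimization problems whose scalarizations are strictly convex and attain their minima, the answer is as follows.

- The set $\Sigma$ has positive length in every nonempty open part of $\operatorname{gph}S$. There are $C^\infty$ problems for which it lies on countably many rectifiable curves and $\pi(\Sigma)$ has dimension zero.
- If the problem is also jointly convex and $C^{1,1}$, and (3) holds with $0<\gamma<1/2$, then $\pi(\Sigma)$ has positive $2\gamma$-dimensional measure. There are such problems for which this measure is $\sigma$-finite.
- In the same class, (3) with $\gamma=1/2$ forces $\pi(\Sigma)$ to have interior points, and $\gamma>1/2$ cannot occur.

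Thus the least dimension of $\pi(\Sigma)$ increases as the Hölder error bound improves, and it does not depend on $m,n,p$ while $\gamma<1/2$.

The examples rest on a continuous map whose graph has the whole space as its contingent cone outside countably many rectifiable curves. For real functions of one variable, this is close to the results of Jarník [6] and of Preiss and Saito [13] on knot points of typical continuous functions. In higher dimensions, the classical theory of contingents (see [15, Chapter IX]) places the exceptional points on countably many Lipschitz hypersurfaces. We need curves in every dimension, together with a prescribed Hölder exponent.

Section 2 collects definitions and standard facts. Section 3 contains the lower bounds for (1) and the construction which attains them. Section 4 treats parametric vector optimization problems.

## 2. Mathematical preliminaries

Throughout, $m,n,p\ge1$, norms are Euclidean, and $B(w,r)$ is a closed ball. We write $X=\{x\mid Ax\le b\}$, allowing $X=\mathbb R^n$. The set of active indices at $x$ is $I(x)$, and $A_J$ is the submatrix of $A$ with rows in $J$. For $\xi=(u,x)$ we put $\pi(\xi)=u$ and $\nabla_xf(\xi)=\nabla_xf(x,u)$.

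**Definition 1** ([1]). The contingent cone $T(Z,\xi)$ consists of the vectors $v$ for which there are $t_j\downarrow0$ and $v_j\to v$ with $\xi+t_jv_j\in Z$. The contingent derivative $DS(\xi)$ is the multifunction with graph $T(\operatorname{gph}S,\xi)$.

**Definition 2** (cf. [14]). $S$ is inner semicontinuous at $(\hat u,\hat x)\in\operatorname{gph}S$ if $d(\hat x,S(u))\to0$ as $u\to\hat u$. It is $\beta$-Hölder-like around this point if there are a constant $L$ and neighborhoods $U$ of $\hat u$ and $V$ of $\hat x$ such that
$$d(x,S(u'))\le L\|u-u'\|^\beta,\qquad\forall u,u'\in U,\ x\in S(u)\cap V.$$

**Definition 3.** The *localized error bound* holds at $(\hat u,\hat x)\in\operatorname{gph}S$ if there are a constant $L$ and open neighborhoods $U$ of $\hat u$ and $V$ of $\hat x$ such that
$$d(x,S(u))\le L\|f(x,u)-f(x',u)\|,\qquad\forall u\in U,\ x\in X\cap V,\ x'\in S(u)\cap V.\tag{4}$$

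The linear error bound implies (4), which uses only the values of solutions near $\hat x$.

**Definition 4.** A point of $\operatorname{gph}S$ is *rank-regular* if it has a neighborhood in $\operatorname{gph}S$ on which $I(x)$ is constant and each matrix $\binom{\nabla_xf(\xi)}{A_J}$ has constant rank.

*Remark 2.1.* A semicontinuous function with finitely many values is locally constant on a dense open set. Hence the rank-regular points form a dense open subset of $\operatorname{gph}S$. Near such a point, the orthogonal projections onto the kernels of these matrices and of their transposes depend continuously on $\xi\in\operatorname{gph}S$.

For $\xi=(u,x)\in\operatorname{gph}S$, let $R(\xi)\subset\mathbb R^m\times\mathbb R^n$ be the graph of the right side of (2) at $\xi$, and put
$$C(\xi)=T(X,x)\cap\ker\nabla_xf(\xi),\qquad M(\xi)=\ker A_{I(x)}\cap\ker\nabla_xf(\xi).$$
The definitions give
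$$T(\operatorname{gph}S,\xi)\subset R(\xi),\qquad\{0\}\times C(\xi)\subset R(\xi),\qquad R(\xi)+(\{0\}\times M(\xi))=R(\xi).\tag{5}$$
The set $\Sigma$ consists of the points at which the first inclusion is strict.

We denote Hausdorff outer measure by $\mathcal H^\beta$ and the $\beta$-Hölder seminorm by $[\,\cdot\,]_\beta$. Length means $\mathcal H^1$.

*Remark 2.2* (see [5]). Projections do not increase $\mathcal H^\beta$. If a $\beta$-Hölder function maps a set $Z$ onto a nondegenerate interval, then $\mathcal H^\beta(Z)>0$.

*Remark 2.3.* For $0<\beta<1$, let $\Gamma_\beta\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end intervals of relative length $2^{-1/\beta}$. Then $\mathcal H^\beta(\Gamma_\beta)\le1$. Let $\Gamma_0$ be obtained with relative length $1/(j+2)$ at step $j$; it has Hausdorff dimension zero. In both cases $0,1\in\Gamma_\beta$. The reversed Cantor function $g$ is continuous, nonincreasing and locally constant outside $\Gamma_\beta$, with $g=1$ on $(-\infty,0]$ and $g=0$ on $[1,\infty)$. If $\beta>0$, then $[g]_\beta<\infty$.

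*Remark 2.4.* Let $\eta\ge0$ be locally bounded away from zero on an open set $\Omega$ and vanish outside it. For $L>0$, the function $w\mapsto\inf_y\{\eta(y)+L\|w-y\|\}$ is an $L$-Lipschitz minorant of $\eta$ which is positive exactly on $\Omega$.

## 3. Exceptional sets for a class of implicit multifunctions

In this section, we first bound $\Sigma$ from below and then show that the bounds are attained. The next proof combines a touching argument familiar from flow invariance [4] with the last-crossing argument of Zygmund's monotonicity criterion [15, Chapter VI].

**Theorem 3.1.** *Let $S$ be defined by* (1), *let $\operatorname{gph}S$ be closed, and let $\hat\xi=(\hat u,\hat x)$ be rank-regular.*

(a) *If* (4) *holds at $\hat\xi$, then $S(\hat u)$ contains a $C^1$ manifold through $\hat x$, of dimension $\dim M(\hat\xi)$, on which $f(\cdot,\hat u)$ is constant.*

(b) *If* (4) *fails at $\hat\xi$, then every neighborhood $O$ of $\hat\xi$ has the following properties.*

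- (i) *There is $\xi\in O\cap\operatorname{gph}S$ with $C(\xi)\not\subset DS(\xi)(0)$. At this point* (2) *fails for $u=0$.*
- (ii) *Suppose that, at every $\xi\in\operatorname{gph}S$ near $\hat\xi$, the map $S$ is inner semicontinuous and $\pi(R(\xi))=\mathbb R^m$. Then $\mathcal H^1(\Sigma\cap O)>0$.*
- (iii) *Suppose, in addition to the assumptions of* (ii), *that $S$ is $\beta$-Hölder-like around $\hat\xi$, where $0<\beta\le1$. Then $\mathcal H^\beta(\pi(\Sigma\cap O))>0$. If $\beta=1$, then $\pi(\Sigma\cap O)$ has interior points.*

*Proof.* Suppose that (4) holds, $\xi=(u,x)\in\operatorname{gph}S$ is near $\hat\xi$, and $v\in C(\xi)$. Then $x+tv\in X$ for small $t>0$, and $d(x+tv,S(u))=o(t)$. Hence $v\in DS(\xi)(0)$. So (4) is incompatible with the validity of (i) for all $O$. It therefore suffices to prove that either (4) and the conclusion of (a) both hold, or (i)–(iii) hold for all $O$. Put $I=I(\hat x)$.

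*Case 1: $C(\hat\xi)\ne M(\hat\xi)$.* Take $v\in C(\hat\xi)$ with $A_Iv\ne0$, and let $J=\{i\in I\mid A_iv=0\}$. For $\xi\in\operatorname{gph}S$ near $\hat\xi$, the projection of $v$ onto $\ker\nabla_xf(\xi)\cap\ker A_J$ lies in $C(\xi)\setminus\ker A_I$, by Remark 2.1. On the other hand, $DS(\xi)(0)\subset\ker A_I$, because the active set is locally constant on $\operatorname{gph}S$.

Thus every such $\xi$ has the property in (i). If $S$ is inner semicontinuous at $\hat\xi$, then $\pi(\Sigma\cap O)$ is a neighborhood of $\hat u$, which gives (ii) and (iii).

From now on, $C(\hat\xi)=M(\hat\xi)$. Let $P_1$ and $P_2$ be the orthogonal projections onto the range and the kernel of $\binom{\nabla_xf(\hat\xi)}{A_I}$, respectively. By the inverse function theorem,
$$u,\qquad s=P_1(f(x,u),A_Ix),\qquad z=P_2x$$
are $C^1$ coordinates near $\hat\xi$. We have
$$\ker\nabla_xs(\xi)=M(\xi)\qquad\text{for }\xi\in\operatorname{gph}S\text{ near }\hat\xi,\tag{6}$$
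since the left side contains the right side and their dimensions agree. For small $\rho$, let $B_\rho$ be the coordinate neighborhood in which each of $u,s,z$ differs from its value at $\hat\xi$ by at most $\rho$.

*Case 2: for some small $\rho$, membership of a point of $B_\rho$ in $\operatorname{gph}S$ does not depend on $z$.* Fix the coordinates $(u,s)$ of a point of $B_\rho\cap\operatorname{gph}S$ and let $z$ vary. The resulting connected manifold lies in $\operatorname{gph}S$, and $f$ is constant on it by (6). This gives the conclusion of (a).

Let $(u,x),(u,x')\in B_\rho$ with $x\in X$ and $x'\in S(u)$. The manifold through $(u,x')$ contains a point $(u,x'')$ with $P_2x''=P_2x$. Then $x''\in S(u)$, $f(x'',u)=f(x',u)$, and
$$x-x''\in\{v\mid A_Iv\le0,\ P_2v=0\}.$$
Since $C(\hat\xi)=M(\hat\xi)$, this closed cone meets $\ker\nabla_xf(\hat\xi)$ only at the origin. So $\|\nabla_xf(\hat\xi)v\|\ge2\delta\|v\|$ on it for some $\delta>0$. After decreasing $\rho$, continuity of $\nabla_xf$ gives
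$$\delta\|x-x''\|\le\|f(x,u)-f(x'',u)\|,$$
and (4) follows.

*Case 3: there is no such $\rho$.* Choose $\rho$ so small that $B_{4\rho}\subset O$ and that (6), together with any assumptions made in (ii) or (iii), applies throughout $B_{4\rho}$. In $B_\rho$ there are a point $\xi^0\in\operatorname{gph}S$ with coordinates $(u^0,s^0,z^0)$ and a point outside $\operatorname{gph}S$ with coordinates $(u^0,s^0,z^1)$. Define
$$\varphi=\|z-z^1\|^2+\nu\big(\|u-u^0\|^2+\|s-s^0\|^2\big),\qquad Z=\{\xi\in B_{4\rho}\cap\operatorname{gph}S\mid\varphi(\xi)\le5\rho^2\}.$$
Then $\varphi(\xi^0)\le4\rho^2$. Since $\operatorname{gph}S$ is closed, we can fix $\nu$ so large that the compact set $Z$ lies in the interior of $B_{4\rho}$ and has no point with $z=z^1$.

The set $Z^\circ=\{\xi\in Z\mid\varphi(\xi)<5\rho^2\}$ is open in $\operatorname{gph}S$. At $\xi\in Z^\circ$, the coordinate direction $(0,0,z^1-z)$ corresponds, by (6), to a vector $(0,v_\xi)$ with
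$$v_\xi\in M(\xi),\qquad\varphi'(\xi)(0,v_\xi)<0.\tag{7}$$

(i) A minimizer $\xi$ of $\varphi$ on $Z$ lies in $Z^\circ$. Hence $\varphi'(\xi)\ge0$ on $T(\operatorname{gph}S,\xi)$, and $v_\xi\notin DS(\xi)(0)$.

(ii) Let $u_1$ be the first coordinate of $u$, and put
$$\psi(t)=\min\{\varphi(\xi)\mid\xi\in Z,\ u_1=t\},$$
with $\min\emptyset=+\infty$. Compactness makes $\psi$ lower semicontinuous. Inner semicontinuity of $S$ at a minimizer makes $\psi$ upper semicontinuous wherever $\psi<5\rho^2$. Therefore $\psi$ is continuous and less than $5\rho^2$ on some interval $[t_0,t_1]$ around $u^0_1$.

Choose $\mu$ such that $\tilde\psi(t)=\psi(t)+\mu t$ satisfies $\tilde\psi(t_0)<\tilde\psi(t_1)$. For $c$ strictly between these two values, let $t_c$ be the last point of $[t_0,t_1]$ at which $\tilde\psi=c$. Let $\xi_c\in Z^\circ$ attain $\psi(t_c)$. Since $\tilde\psi>c$ on $(t_c,t_1]$, we have
$$\varphi'(\xi_c)(\dot u,\dot x)+\mu\dot u_1\ge0\qquad\text{whenever }(\dot u,\dot x)\in T(\operatorname{gph}S,\xi_c),\ \dot u_1>0.\tag{8}$$

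By assumption, $R(\xi_c)$ contains a vector $(\dot u,\dot x)$ with $\dot u_1>0$. By (5), it contains $(\dot u,\dot x+\theta v_{\xi_c})$ for every $\theta$. For large $\theta$ this vector violates the inequality in (8), by (7). Hence $\xi_c\in\Sigma\cap O$.

The function $\varphi+\mu u_1$ is Lipschitz on $Z$ and takes the value $c$ at $\xi_c$. Remark 2.2 now gives $\mathcal H^1(\Sigma\cap O)>0$.

(iii) The minimizers defining $\psi$ on $[t_0,t_1]$ lie in a compact subset of $Z^\circ$. Applying the Hölder-like property to them, we get $\psi(t')\le\psi(t)+L'|t-t'|^\beta$ whenever $t,t'\in[t_0,t_1]$ are sufficiently close. Thus $\tilde\psi$ is $\beta$-Hölder on $[t_0,t_1]$. Since $\tilde\psi(t_c)=c$, the set of all $t_c$ has positive $\mathcal H^\beta$ measure. It lies in the projection of $\pi(\Sigma\cap O)$ to the first axis, so $\mathcal H^\beta(\pi(\Sigma\cap O))>0$.

Finally, let $\beta=1$. For every $u$ near $u^0$, the function $\varphi$ attains its minimum over $Z\cap\pi^{-1}(u)$ at some $\xi=(u,x)\in Z^\circ$. The $1$-Hölder-like property gives $DS(\xi)(0)=T(S(u),x)$. By (7), $v_\xi\notin DS(\xi)(0)$, so $u\in\pi(\Sigma\cap O)$. □

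Together with Remark 2.1, this gives a partial converse of Proposition 3.4 of [10].

**Corollary 3.2.** *Let $\operatorname{gph}S$ be closed. The localized error bound holds on a dense open subset of $\operatorname{gph}S$ under either of the following conditions:*

(i) *formula* (2) *holds for $u=0$ at every point of $\operatorname{gph}S$;*

(ii) *$\mathcal H^1(\Sigma)=0$, and at every $\xi\in\operatorname{gph}S$ the map $S$ is inner semicontinuous and $\pi(R(\xi))=\mathbb R^m$.*

We turn to sharpness. Fix integers $k,l\ge1$ and $\beta\in[0,1)$, and take $\Gamma=\Gamma_\beta$ and $g$ from Remark 2.3. When $\beta=0$, all assertions about $[\,\cdot\,]_\beta$ below are to be omitted. The first lemma provides a spike which can be climbed in a nearly prescribed direction from every point outside a Cantor set.

**Lemma 3.3.** *Let $e\in\mathbb R^l$ be a unit vector and $0<\alpha\le1/2$. There is a continuous function $\phi_\alpha:\mathbb R^l\to[0,8]$ with the following properties.*

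(i) *It is supported in the interior of $B(0,2)$, is $C^\infty$ outside $\Gamma e$, and has bounded variation on $\mathbb Re$. Moreover, $\phi_\alpha(0)=1$ and $[\phi_\alpha]_\beta\le C_0/\alpha$, where $C_0\ge1$ depends only on $\beta$.*

(ii) *If $\phi_\alpha(w)>0$ and $w\notin\Gamma e$, there are $t\in(0,2]$ and $v\in B(e,\alpha)$ such that*
$$w+tv\in\Gamma e,\qquad\phi_\alpha(w+tv)\ge(1+t)\phi_\alpha(w).$$

*Proof.* Write $w=w_1e+w'$ with $w'\perp e$. Put $\chi(t)=\exp(4-4/(1+t))$ for $t>-1$ and $\chi(t)=0$ otherwise. Then $\chi(0)=1$, $\chi(1)<8$, and $\chi'\ge\chi$ on $(-1,1]$. Take a smooth $\kappa\ge0$ with support in $[1,2]$ and integral one, and define
$$\phi_\alpha(w)=\chi(w_1)\int g\big(w_1+\theta\|w'\|/\alpha\big)\kappa(\theta)\,d\theta.$$

If $\phi_\alpha(w)>0$, then $w_1>-1$ and $\tau:=w_1+\|w'\|/\alpha<1$. This gives the assertions on the support and the range.

Where $w'\ne0$, the substitution $\zeta=w_1+\theta\|w'\|/\alpha$ moves the dependence on $w$ out of $g$, so the integral is smooth. Near a point $w_1e$ with $w_1\notin\Gamma$, the integral is constant. On $\mathbb Re$ we have $\phi_\alpha=\chi g$. The argument of $g$ is $(3/\alpha)$-Lipschitz in $w$, and $\chi(w_1)$ may be replaced by the bounded Lipschitz function $\chi(\min\{w_1,1\})$. This proves (i).

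For (ii), let $c=\min(\Gamma\cap[\tau,1])$ and $t=c-w_1$. Then $\|w'\|/\alpha\le t\le2$, and $t>0$ because $w\notin\Gamma e$. The vector $v=e-w'/t$ lies in $B(e,\alpha)$, and $w+tv=ce$. Also $g(c)=g(\tau)$, and this number is at least the integral in the definition of $\phi_\alpha(w)$. Since $\chi(c)\ge(1+t)\chi(w_1)$, the inequality follows. □

The next lemma adds many such spikes to a map, so as to create one approximate tangent direction everywhere outside a small set.

**Lemma 3.4.** *Let $N\subset\mathbb R^l$ be nonempty and closed, and let $\sigma:\mathbb R^l\to\mathbb R^k$ be continuous and $C^\infty$ outside $N$. Let $\|e\|=1$, $a\in\mathbb R^k$ and $0<\varepsilon\le1/2$. Then there are a closed set $\tilde N\supset N$ and a continuous map $\tilde\sigma$, of class $C^\infty$ outside $\tilde N$, such that:*

(i) *$\|\tilde\sigma-\sigma\|\le\varepsilon\min\{1,d(\cdot,N)\}$ and $[\tilde\sigma-\sigma]_\beta\le\varepsilon$;*

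(ii) *$\tilde N\setminus N$ is a countable union of similar copies of $\Gamma$, and the graph of $\tilde\sigma$ over each copy lies on a rectifiable curve;*

(iii) *for each $w\notin\tilde N$ there are $t$ and $v$ with*
$$\tfrac12d(w,\tilde N)\le t\le\varepsilon,\qquad\|v-e\|\le\varepsilon,\qquad\Big\|\frac{\tilde\sigma(w+tv)-\tilde\sigma(w)}t-a\Big\|\le\varepsilon.$$

*Proof.* *Step 1: local scales.* On $\Omega=\mathbb R^l\setminus N$, put $q(w)=a-\nabla\sigma(w)e$. By Remark 2.4, there is a $1$-Lipschitz function $\alpha\ge0$, positive exactly on $\Omega$, with
$$\alpha\le\frac{\varepsilon}{4(1+\|\nabla\sigma\|)}\quad\text{on }\Omega.$$
In particular, $\alpha\le\min\{1/8,d(\cdot,N)\}$. The function
$$\Lambda(w)=1+\max\{\|q(y)\|+\|\nabla^2\sigma(y)\|\mid y\in B(w,\alpha(w)/2)\}$$
is locally bounded on $\Omega$. So there is a $\frac1{100}$-Lipschitz function $h\ge0$, positive exactly on $\Omega$, with
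$$h\le h^{1-\beta}\le\frac{\varepsilon\alpha^2}{200\,C_0\Lambda}\quad\text{on }\Omega,\tag{9}$$
where $C_0=1$ if $\beta=0$.

Put $r=\alpha h/50$ and $B_w=B(w,50h(w))$. For $w\in\Omega$ we have $B_w\subset B(w,\alpha(w)/2)\subset\Omega$ and
$$\frac{\alpha(y)}{\alpha(w)},\ \frac{h(y)}{h(w)}\in\Big[\frac12,\frac32\Big],\qquad\frac{r(y)}{r(w)}\in\Big[\frac14,\frac94\Big],\qquad\forall y\in B_w.\tag{10}$$

*Step 2: the perturbation.* Choose a maximal set $\mathcal C\subset\Omega$ for which the balls $D_c=B(c,2r(c))$, $c\in\mathcal C$, are pairwise disjoint. Note that $D_c\subset B_c$. By (10), the balls meeting a given compact subset of $\Omega$ have radii bounded above and away from zero. Hence the family is locally finite in $\Omega$, and countable. Define
$$\Phi_c(w)=h(c)\,\phi_{\alpha(c)}\Big(\frac{w-c}{r(c)}\Big),\qquad\Phi=\sum_{c\in\mathcal C}\Phi_c,\qquad\tilde N=N\cup\bigcup_{c\in\mathcal C}\big(c+r(c)\Gamma e\big).$$
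Let $\tilde\sigma=\sigma+\Phi q$ on $\Omega$ and $\tilde\sigma=\sigma$ on $N$.

By (10), $0\le\Phi\le16h$. Thus (9) gives $\|\Phi q\|\le\varepsilon\alpha$, which proves the first part of (i) and the continuity of $\tilde\sigma$. By local finiteness, $\tilde N$ is closed and $\tilde\sigma$ is smooth outside it. On each segment $c+[0,r(c)]e$, the map $\tilde\sigma$ is continuous and of bounded variation. This proves (ii).

If $\beta>0$, then, with $\Lambda,h,\alpha,r$ evaluated at $c$, the Hölder seminorm of $\Phi_cq$ on $D_c$ is at most
$$\Lambda hC_0\alpha^{-1}r^{-\beta}+8h\Lambda\le58\,C_0\Lambda h^{1-\beta}\alpha^{-2}\le\varepsilon/2.$$
This map vanishes on the boundary of $D_c$, so its extension by zero obeys the same bound. At any two points, at most two of these maps are nonzero. Hence $[\tilde\sigma-\sigma]_\beta\le\varepsilon$.

*Step 3: a direction of ascent.* Fix $w\notin\tilde N$, and now let $\Lambda,h,\alpha,r$ denote the values at $w$. We claim that there are $t_0\in(0,h]$ and $v\in B(e,2\alpha)$ with
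$$w+t_0v\in\tilde N,\qquad\Phi(w+t_0v)-\Phi(w)\ge t_0.\tag{11}$$

Suppose first that $\Phi(w)\ge4r$. Then $w\in D_c$ for some $c$, and (10) gives $r(c)\le4r$ and $\alpha(c)\le2\alpha$. Apply Lemma 3.3(ii) at $(w-c)/r(c)$, and put $t_0=t\,r(c)\le8r\le h$. The increment of $\Phi$ is at least $t\Phi(w)\ge t_0$, as required.

Suppose next that $\Phi(w)<4r$. Put $t_0=h/4$ and $y=w+t_0e\in B_w$. By maximality, there is $c\in\mathcal C$ with $\|c-y\|\le2r(c)+2r(y)$. If $r(c)\ge r(y)$, then $y\in B_c$. So in any case $r(c)\le4r(y)$, and
$$\|c-y\|\le10r(y)\le23r.$$
Hence $v=(c-w)/t_0$ satisfies $\|v-e\|\le92r/h\le2\alpha$. Moreover, $c\in\tilde N\cap B_w$ and
$$\Phi(c)-\Phi(w)\ge h/2-4r\ge t_0.$$
This proves the claim.

*Step 4: the difference quotient.* We have $\|v\|\le2$ and $\Phi\le24h$ on $B_w$. Thus the continuous function $t\mapsto\Phi(w+tv)-\Phi(w)-t$ is nonnegative at $t_0$ and nonpositive at $24h$. Let $t\in[t_0,24h]$ be a zero of it. By (11) and (9), $d(w,\tilde N)\le2t$ and $t\le\varepsilon$.

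With $y=w+tv$, the identity $\Phi(y)-\Phi(w)=t$ gives
$$\frac{\tilde\sigma(y)-\tilde\sigma(w)}t-a=\Big(\frac{\sigma(y)-\sigma(w)}t-\nabla\sigma(w)v\Big)+\nabla\sigma(w)(v-e)+\Phi(y)\frac{q(y)-q(w)}t.$$
The three terms have norms at most $48\Lambda h$, $\varepsilon/2$ and $48\Lambda h$. By (9), their sum is at most $\varepsilon$. □

**Theorem 3.5.** *Let $k,l\ge1$ and $0\le\beta<1$. There are a continuous map $\sigma:\mathbb R^l\to\mathbb R^k$ with $\|\sigma\|\le1$ and a set $N\subset\mathbb R^l$ such that:*

(i) *$T(\operatorname{gph}\sigma,(w,\sigma(w)))=\mathbb R^l\times\mathbb R^k$ for every $w\notin N$;*

(ii) *the graph of $\sigma$ over $N$ lies on countably many rectifiable curves;*

(iii) *if $\beta>0$, then $[\sigma]_\beta\le1$ and $N$ is a countable union of sets of finite $\mathcal H^\beta$ measure; if $\beta=0$, then $N$ has Hausdorff dimension zero.*

*Proof.* Choose a sequence $(e_j,a_j)$, $j\ge1$, every tail of which is dense in $\{e\mid\|e\|=1\}\times\mathbb R^k$. Start with $\sigma_0=0$ and $N_0=\{0\}$. Obtain $(\sigma_j,N_j)$ from $(\sigma_{j-1},N_{j-1})$ by Lemma 3.4, using $e_j$, $a_j$ and $\varepsilon=2^{-j}$. Put $N=\bigcup_jN_j$.

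The maps $\sigma_j$ converge uniformly to a continuous map $\sigma$ with $\|\sigma\|\le1$, and $[\sigma]_\beta\le1$ if $\beta>0$. Since the sets $N_j$ increase,
$$\|\sigma-\sigma_j\|\le2^{-j}d(\cdot,N_j).\tag{12}$$
In particular, $\sigma=\sigma_j$ on $N_j$. So (ii) and (iii) follow from Lemma 3.4(ii) and Remark 2.3.

Let $w\notin N$, and let $t_j,v_j$ be given by Lemma 3.4(iii) at stage $j$. Then $d(w,N_j)\le2t_j$ and $d(w+t_jv_j,N_j)\le4t_j$. By (12),
$$0<t_j\le2^{-j},\qquad\|v_j-e_j\|\le2^{-j},\qquad\Big\|\frac{\sigma(w+t_jv_j)-\sigma(w)}{t_j}-a_j\Big\|\le7\cdot2^{-j}.$$
Hence the contingent cone contains every $(e,a)$ with $\|e\|=1$. Being a closed cone, it is the whole space. □

**Example 3.1.** Take $l=m$, $k=n$ and $p=1$. Let $f\ge0$ be a $C^\infty$ function which vanishes exactly when $x=\sigma(u)$; one is constructed in Lemma 4.3. Let $X=\mathbb R^n$ and $Q\equiv\{0\}$. Then $S(u)=\{\sigma(u)\}$, $Y\equiv\{0\}$, and $\nabla f=0$ on $\operatorname{gph}S$. So every point of $\operatorname{gph}S$ is rank-regular, and $R(\xi)=\mathbb R^m\times\mathbb R^n$.

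By Theorem 3.1(a), the localized error bound holds nowhere. Nevertheless, (2) holds at $(\hat u,\sigma(\hat u))$ for every $\hat u\notin N$. Thus the dimensions $1$ and $\beta\in(0,1)$ in Theorem 3.1(b) cannot be increased.

## 4. Applications to parametric vector optimization problems

In this section, we consider the problem
$$VOP(u)\qquad\min{}_K\ f(x,u)\quad\text{s.t. }x\in X,$$
where $K\subset\mathbb R^p$ is a pointed closed convex cone with nonempty interior. Let $K^*$ be its positive dual cone, and put $f_\lambda=\langle\lambda,f\rangle$. Let $E(u)$ be the set of efficient values and $S(u)$ the set of efficient solutions. This is (1) with $Q(x,u)=Y(u)=-E(u)$. The linear error bound is now condition (20) of [10], and (2) is the formula of Proposition 4.1(i) there.

We use the following two assumptions.

**(C)** For all $\lambda\in K^*\setminus\{0\}$ and $u\in\mathbb R^m$, the function $f_\lambda(\cdot,u)$ is strictly convex on $X$ and attains its minimum there, at a point $x(\lambda,u)$.

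**(C$^+$)** Condition (C) holds, each $f_\lambda$ with $\lambda\in K^*$ is convex on $X\times\mathbb R^m$, and $f$ is $C^{1,1}$, that is, $\nabla f$ is locally Lipschitz.

Assume (C). By separation, every weakly efficient solution minimizes some $f_\lambda(\cdot,u)$ with $\lambda\in K^*\setminus\{0\}$. Conversely, a unique minimizer is efficient. So efficient and weakly efficient solutions coincide, and
$$S(u)=\{x(\lambda,u)\mid\lambda\in K^*,\ \|\lambda\|=1\}.$$

Let $V$ be an open ball centered at $\hat x=x(\hat\lambda,\hat u)$. On the compact set $X\cap\partial V$, the function $f_{\hat\lambda}(\cdot,\hat u)$ exceeds its minimum over $X$ by at least some $2\eta>0$. Continuity, together with convexity along rays from $\hat x$, gives
$$f_\lambda(x',u)\ge f_{\hat\lambda}(\hat x,\hat u)+\eta>f_\lambda(\hat x,u),\qquad\forall x'\in X\setminus V,\tag{13}$$
for $(\lambda,u)\in K^*\times\mathbb R^m$ near $(\hat\lambda,\hat u)$. Hence $x(\lambda,u)$ is continuous. It follows that $S$ has closed graph and is inner semicontinuous at every point of it.

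**Proposition 4.1.** *Suppose that* (C) *holds, $X=\mathbb R^n$, and $\ker\nabla_xf\ne\{0\}$ throughout $\operatorname{gph}S$. The last condition is automatic if $n\ge p$. Then the linear error bound holds at no point of $\operatorname{gph}S$.*

*Proof.* At $x(\lambda,u)$ we have $\nabla_xf^{\top}\lambda=0$, so the rank of $\nabla_xf$ is less than $p$. This gives the assertion about $n\ge p$.

If the linear error bound held at some point, it would hold at a nearby rank-regular point $(\hat u,\hat x)$. By Theorem 3.1(a), $f(\cdot,\hat u)$ would be constant on a manifold of positive dimension through $\hat x$. This contradicts the uniqueness of the minimizer in (C). □

**Theorem 4.2.** *Suppose that* (C) *holds. Let $O$ be an open set meeting $\operatorname{gph}S$ such that the linear error bound holds at no point of $O\cap\operatorname{gph}S$.*

(i) *We have $\mathcal H^1(\Sigma\cap O)>0$.*

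(ii) *Suppose that* (C$^+$) *holds and that* (3) *holds with an exponent $\gamma>0$ at some point of $O\cap\operatorname{gph}S$. Then $\gamma\le1/2$ and*
$$\mathcal H^{2\gamma}(\pi(\Sigma\cap O))>0.$$
*If $\gamma=1/2$, then $\pi(\Sigma\cap O)$ has interior points.*

*In particular, under* (C), *the condition $\mathcal H^1(\Sigma)=0$ implies the linear error bound on a dense open subset of $\operatorname{gph}S$.*

*Proof.* For (ii), first shrink $O$ so that (3) holds at all points of $O\cap\operatorname{gph}S$. Since $\operatorname{int}K^*$ is dense in $K^*$ and $x(\lambda,u)$ is continuous, there is a rank-regular point $\hat\xi=(\hat u,\hat x)\in O$ with $\hat x=x(\hat\lambda,\hat u)$ and $\hat\lambda\in\operatorname{int}K^*$. We verify the assumptions of Theorem 3.1(b) at this point.

*The localized error bound fails.* Let $V$ be any open ball centered at $\hat x$. By (13) with $\lambda=\hat\lambda$, the values $f(x',u)$ with $x'\in X\setminus V$ stay away from $f(\hat x,\hat u)$ when $u$ is near $\hat u$. On the other hand, $d(f(x,u),E(u))\to0$ as $(u,x)\to\hat\xi$. So near $\hat\xi$ this distance can be computed using only solutions in $V$. Consequently, (4) would imply the linear error bound at $\hat\xi$, which is excluded.

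*Nearby solutions have interior weights.* There are $J\subset I(\hat x)$, possibly empty, and a vector $\hat\mu$ with positive entries such that
$$\nabla_xf(\hat\xi)^\top\hat\lambda+A_J^\top\hat\mu=0.$$
For $\xi=(u,x)\in\operatorname{gph}S$ near $\hat\xi$, project $(\hat\lambda,\hat\mu)$ onto the kernel of $(\nabla_xf(\xi)^\top,A_J^\top)$. By Remark 2.1, the projection $(\lambda,\mu)$ is close to $(\hat\lambda,\hat\mu)$. The constraints in $J$ are active at $x$, so convexity gives $x=x(\lambda,u)$. Moreover, there is $\delta>0$, independent of $\xi$, with $\langle\lambda,y\rangle\ge\delta\|y\|$ for all $y\in K$.

For such $\xi$ and $\lambda$, and for any $u'$, put
$$x'=x(\lambda,u'),\qquad\Delta=f_\lambda(x,u')-f_\lambda(x',u').$$
The set $\{x''\in X\mid f(x'',u')\in f(x,u')-K\}$ is compact, because the sublevel sets of $f_\lambda(\cdot,u')$ on $X$ are bounded. A minimizer of $f_\lambda(\cdot,u')$ over this set is efficient. Therefore
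$$d(f(x,u'),E(u'))\le\Delta/\delta.\tag{14}$$

*Proof of* (i). Fix $\xi$ and let $u'\to u$. Then $x'\to x$, and $f_\lambda(x',u)\ge f_\lambda(x,u)$. Since $f$ is $C^1$,
$$0\le\Delta\le[f_\lambda(x,u')-f_\lambda(x,u)]-[f_\lambda(x',u')-f_\lambda(x',u)]=o(\|u'-u\|).$$
By (14), $f'(x,u)(0,\dot u)\in DE(u,f(x,u))(\dot u)$ for every $\dot u$. Thus $\mathbb R^m\times\{0\}\subset R(\xi)$, and Theorem 3.1(b)(ii) applies.

*Proof of* (ii). Theorem 3.1(b)(i) gives a point $\xi=(u,x)\in O\cap\operatorname{gph}S$ and a vector $v\in C(\xi)\setminus DS(\xi)(0)$. By (3) and the Lipschitz continuity of $\nabla f$, we have $d(x+tv,S(u))=O(t^{2\gamma})$. Hence $2\gamma\le1$.

Now let $\xi$, $\lambda$ and $x'$ be as in (14), with $u'$ near $\hat u$. Joint convexity and the optimality of $x$ yield
$$f_\lambda(x',u')\ge f_\lambda(x,u)+\langle\nabla_uf_\lambda(x,u),u'-u\rangle.$$
Therefore $\Delta\le L'\|u'-u\|^2$, with $L'$ independent of $\xi$ and $u'$. By (3) and (14),
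$$d(x,S(u'))\le L(L'/\delta)^\gamma\|u'-u\|^{2\gamma}.$$
So $S$ is $2\gamma$-Hölder-like around $\hat\xi$, and Theorem 3.1(b)(iii) applies.

The final assertion follows from (i), since the set of points at which the linear error bound holds is open in $\operatorname{gph}S$. □

To prove sharpness, we realize the map of Theorem 3.5 by a convex problem. The next lemma is in the spirit of Komiya's inverse of the maximum theorem [7]. Its second part uses the regularization of Lasry and Lions [8].

**Lemma 4.3.** *Let $\sigma:\mathbb R^l\to\mathbb R^k$ be bounded and continuous.*

(i) *There is a $C^\infty$ function $H\ge0$, vanishing exactly on $\operatorname{gph}\sigma$, such that $H(w,z)+\|w\|^2$ is strictly convex.*

(ii) *If $[\sigma]_\beta\le1$ for some $\beta\in(0,1)$, there is a $C^{1,1}$ function $H\ge0$ with the same zero set and the same convexity property such that*
$$\|z-\sigma(w)\|\le6H(w,z)^{\beta/2}\qquad\text{whenever }H(w,z)\le1/3.\tag{15}$$

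*Proof.* (i) For $(w_0,z_0)\notin\operatorname{gph}\sigma$, consider
$$q(w,z)=\|z-\sigma(w_0)\|^2-\mu\|w-w_0\|^2-\tfrac12\|z_0-\sigma(w_0)\|^2.$$
This function is positive at $(w_0,z_0)$. For large $\mu>0$ it is nonpositive on $\operatorname{gph}\sigma$, since $\sigma$ is bounded and continuous. Choose countably many such functions $q_j$, with constants $\mu_j$, whose positivity sets cover the complement of $\operatorname{gph}\sigma$.

Let $\omega=0$ on $(-\infty,0]$ and $\omega(t)=\int_0^t\exp(-1/\theta)\,d\theta$ for $t>0$. Choose $\varepsilon_j>0$ so small that $\sum_j\varepsilon_j\mu_j\le1/2$ and that
$$H_\infty=\sum_j\varepsilon_j\,\omega\circ q_j$$
converges locally uniformly with all derivatives. Its zero set is $\operatorname{gph}\sigma$. Since $\omega''\ge0$ and $0\le\omega'\le1$, the second derivative of $H_\infty+\|w\|^2$ in a direction $(\dot w,\dot z)$ is at least
$$\|\dot w\|^2+2\|\dot z\|^2\sum_j\varepsilon_j\,\omega'(q_j).$$
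Along any line this is positive except at one point at most. Hence $H=H_\infty$ has the required properties.

(ii) Put
$$H_0(w,z)=\sup_y\big\{\|z-\sigma(y)\|^{2/\beta}-\|w-y\|^2\big\}.$$
This function is finite, is at least $\|z-\sigma(w)\|^{2/\beta}$, and vanishes on $\operatorname{gph}\sigma$. Also $H_0+\|w\|^2$ is a supremum of convex functions. Next put
$$H_1(w,z)=\min_{y,\zeta}\big\{H_0(y,\zeta)+2\|w-y\|^2+\|z-\zeta\|^2\big\}.$$
We have $2\|w-y\|^2+2\|w\|^2=\|y\|^2+\|2w-y\|^2$. So $H_1(w,z)+2\|w\|^2$ is the Moreau envelope of a finite convex function, evaluated at $(2w,z)$. It is therefore convex and has a Lipschitz gradient (see [14]).

Clearly $H_1\ge0$, and $H_1=0$ on $\operatorname{gph}\sigma$. If $\eta=H_1(w,z)\le1$ is attained at $(y,\zeta)$, then
$$\|z-\sigma(w)\|\le\|z-\zeta\|+\|\zeta-\sigma(y)\|+\|y-w\|^\beta\le3\eta^{\beta/2}.$$
Thus $H=(H_\infty+H_1)/3$ has all the stated properties. □

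**Theorem 4.4.** *Let $m,n,p\ge1$, let $K$ be any cone as above, and let $X=\mathbb R^n$.*

(i) *There is a $C^\infty$ objective satisfying* (C$^+$) *for which* (3) *fails at every point of $\operatorname{gph}S$ and for every $\gamma>0$, while $\pi(\Sigma)$ has Hausdorff dimension zero.*

(ii) *For every $\gamma\in(0,1/2)$, there is an objective satisfying* (C$^+$) *for which, at every point of $\operatorname{gph}S$, the linear error bound fails and* (3) *holds with exponent $\gamma$. The set $\pi(\Sigma)$ has positive and $\sigma$-finite $\mathcal H^{2\gamma}$ measure.*

*In both cases, $\Sigma$ has positive length and lies on countably many rectifiable curves.*

*Proof.* Let $r=\min\{n,p\}-1$, $k=n-r$ and $l=m+r$. Write $x=(s,z)\in\mathbb R^r\times\mathbb R^k$ and $w=(u,s)$; if $r=0$, the variable $s$ is absent. Take $\sigma$ and $N$ from Theorem 3.5, with $\beta=0$ for (i) and $\beta=2\gamma$ for (ii). Take $H$ from the corresponding part of Lemma 4.3.

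Choose a unit vector $e\in\operatorname{int}K$ and a linear isometry $G$ of $\mathbb R^r$ into $e^\perp$, and define
$$f(x,u)=Gs+\big(\|u\|^2+\|s\|^2+H(w,z)\big)e.$$
Every $\lambda\in K^*\setminus\{0\}$ can be normalized by $\langle\lambda,e\rangle=1$. Then $f_\lambda$ is strictly convex in $(x,u)$, and $f_\lambda(\cdot,u)$ is minimized at $s=-G^\top\lambda/2$, $z=\sigma(u,s)$. So (C$^+$) holds, and
$$S(u)=\{(s,\sigma(u,s))\mid s\in P\},\qquad E(u)=\{Gs+(\|u\|^2+\|s\|^2)e\mid s\in P\},$$
where
$$P=\{-G^\top\lambda/2\mid\lambda\in K^*,\ \langle\lambda,e\rangle=1\}$$
is a compact convex set with nonempty interior in $\mathbb R^r$. Since $\nabla_zf=0$ on $\operatorname{gph}S$, Proposition 4.1 shows that the linear error bound holds nowhere.

Let $\hat\xi=(\hat u,\hat s,\hat z)\in\operatorname{gph}S$ with $(\hat u,\hat s)\notin N$. From $G^\top f(x,u)=s$ and $G^\top E(u)=P$, we obtain
$$R(\hat\xi)\subset\mathbb R^m\times T(P,\hat s)\times\mathbb R^k.\tag{16}$$

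Take any $(\dot u,\dot s,\dot z)$ with $\dot s\in\operatorname{int}T(P,\hat s)$. By Theorem 3.5(i), there are $t_j\downarrow0$ and $(\dot u_j,\dot s_j,\dot z_j)\to(\dot u,\dot s,\dot z)$ such that
$$\hat\xi+t_j(\dot u_j,\dot s_j,\dot z_j)\in\operatorname{gph}\sigma.$$
Since $P$ is convex with nonempty interior, $\hat s+t_j\dot s_j\in P$ for large $j$. So these points lie in $\operatorname{gph}S$. Taking closures, we see that $T(\operatorname{gph}S,\hat\xi)$ contains the right side of (16). By (5), $\hat\xi\notin\Sigma$.

We have proved that
$$\Sigma\subset\{(w,\sigma(w))\mid w\in N\}.$$
All the upper bounds on $\Sigma$ and $\pi(\Sigma)$ now follow from Theorem 3.5. Theorem 4.2(i) gives $\mathcal H^1(\Sigma)>0$. In case (i), an error bound (3) at any point would give $\pi(\Sigma)$ positive dimension, by Theorem 4.2(ii). Hence no such bound holds.

It remains to check (3) in case (ii). Let $(u,x)$ be near a point of $\operatorname{gph}S$, so that $\eta=d(f(x,u),E(u))$ is small. Let this distance be attained at the value corresponding to $s'\in P$. Then
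$$\|s-s'\|\le\eta,\qquad H(w,z)\le\eta+\big|\|s\|^2-\|s'\|^2\big|\le L'\eta$$
for a constant $L'$. By (15) and $[\sigma]_\beta\le1$,
$$d(x,S(u))\le\|s-s'\|+\|z-\sigma(u,s)\|+\|s-s'\|^\beta\le L\eta^{\beta/2}=L\eta^\gamma.$$
Finally, Theorem 4.2(ii) gives $\mathcal H^{2\gamma}(\pi(\Sigma))>0$. □

*Remark 4.1.* In Theorem 4.4(i), for every parameter outside a set of dimension zero, the conclusion of Proposition 4.1 of [10] holds at all solutions and in all directions. Its error bound hypothesis holds at none. The formula is true because the solution map oscillates enough to realize every direction allowed by the value map.

*Remark 4.2.* Suppose that (2) is required only for $u\in\operatorname{dom}DS(\hat u,\hat x)$. The exceptional set can then only decrease, so the upper bounds in Theorem 4.4 remain true. Theorem 3.1(b)(i), Corollary 3.2(i) and the assertions about interior points also remain true, because they use only the direction $u=0$. The other lower bounds on Hausdorff measures are proved for the formula in all directions.
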